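# Partition-based Newton-Raphson Consensus over asynchronous lossy networks, and a junction-tree criterion for condition-free exchange algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-Raphson Consensus tolerates directed, asynchronous and lossy communications, but every agent must store the whole decision vector. We give a version for strongly convex $\mathcal C^2$ costs in which each agent stores only its own components. It has no step size to tune and converges exponentially from every initial point. We assume persistent wake-ups, a bound on consecutive losses, and that agents sharing a component are linked through strongly connected groups. When Hessians are refreshed, the guaranteed asymptotic rate depends on the costs through a single number $\chi$.

This number also limits every *exchange algorithm*, meaning one that passes quadratic functions between agents. For every Hessian there are quadratic local costs on which our algorithm needs $O(\chi)$ steps to reduce the duality gap by a fixed factor, and any exchange algorithm with bounded gap needs $\Omega(\sqrt\chi)$. Finally, $\chi$ is bounded over all costs exactly when the groups support a junction tree. This decides, for every architecture, whether an exchange algorithm can have a convergence bound free of the conditioning. All constants may depend on the network.

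## I. Introduction

Many estimation and control problems over large networks are *partition-based*: the decision vector is long, and each local cost involves a few of its components. They are often badly conditioned as well. One would like an algorithm that stores only local variables, is insensitive to conditioning as Newton's method is, and survives unreliable links.

Newton-Raphson Consensus [2] addresses conditioning by averaging quadratic models of the costs. Carli, Notarstefano, Schenato and Varagnolo [1] combined it with push-sum [4] and running sums [5]. They obtained local exponential stability under packet losses for small step sizes; see also [3]. Their agents keep a full vector and a full matrix. The conclusions of [1] ask for a partition-based version and for an online choice of the step size.

A second line of work is partition-based from the outset. It includes dual decomposition [6], and block Jacobi [7] and ADMM [8] schemes for lossy networks. Pang [9] interpreted robust push-sum on directed graphs as dual ascent on quadratics with scalar curvature. The guarantees of these methods depend on the conditioning or on a tuned parameter.

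A third line is message passing. If a junction tree is available and messages travel reliably both ways along it, elimination computes a Newton step exactly [10]. On graphs with loops, min-sum converges under scaled diagonal dominance [11]. The recent method of [12] converges for strongly convex problems by splitting the graph into tree clusters.

The first contribution of this paper is an algorithm that answers both questions of [1]. Under the timing assumptions of [1] it converges globally, with or without loops. It constructs no tree and uses no network-wide constant.

The second contribution is the number $\chi$ that governs its speed. For each Hessian, in the worst case over the local splitting and the linear terms, no exchange algorithm with bounded duality gap improves on it by more than a square root.

The third contribution is a dichotomy. If the architecture supports a junction tree, then $\chi\le N^2$ for all costs, where $N$ is the number of agents. Otherwise $\chi$ can grow like the condition number. Such algorithms then need order $\sqrt{\text{condition number}}$ steps, even with full knowledge of all Hessians. To our knowledge, neither the characterization by $\chi$ nor this dichotomy was known.

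Several ingredients are borrowed. The duality gap is used as a Lyapunov function as in [9]. Equalizing marginals is the basic move of max-sum diffusion [13] and convex belief propagation [14]. The step-size rule is a local form of optimal quadratic averaging [15]. The obstructions to junction trees are the classical ones of [16], [17].

Section II states the problem and Section III the algorithm. Section IV explains its behavior, Section V gives the theorems, and Section VI applies them. The proofs are in the Appendix.

## II. Problem Formulation and Assumptions

*Problem formulation.* Agent $i\in\{1,\dots,N\}$ stores a nonempty set $S_i$ of components of $x\in\mathbb R^n$, and every component is stored by some agent. The goal is to compute
$$x^*=\arg\min_x F(x),\qquad F(x)=\sum_{i=1}^N f_i(x_{S_i}).$$
Each $f_i$ is $\mathcal C^2$, and agent $i$ knows a matrix $H_i\succ0$ with $H_i\preceq\nabla^2f_i$ everywhere. Some results also use
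$$\nabla^2f_i\preceq\kappa H_i\quad\text{everywhere, for all } i. \tag{1}$$
For quadratic costs we take $H_i=\nabla^2f_i$, so $\kappa=1$. By the *condition number* we mean $\max_i\lambda_{\max}(H_i)/\min_i\lambda_{\min}(H_i)$, which can be arbitrarily large even when $\kappa=1$.

*Assumptions.* Communication is organized in *groups*. Group $\alpha$ consists of a set $V_\alpha$ of at least two agents, a strongly connected directed graph on $V_\alpha$, and a nonempty set $T_\alpha$ of components that all its members store. Its messages concern $T_\alpha$ only. As in [1], agents know their out-degrees and can tell their in-neighbors apart. The sets $S_i$ and the groups form the *architecture*. The setting of [1] has one group, in which everybody stores everything.

For a set $W$ of components, two agents are *$W$-linked* if they are joined by a chain of agents in which consecutive ones share a group with $T_\alpha\supseteq W$. We assume that any two agents storing a component $k$ are $\{k\}$-linked. We also assume that $N\ge2$ and that the groups connect all agents, since otherwise the problem splits.

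The architecture is **decomposable** if there is a tree on the agents such that:

- (a) the agents storing any given component form a subtree;
- (b) for each edge $\{i,j\}$, the set $S_i\cap S_j$ is empty or equals $T_\alpha$ for a group containing $i$ and $j$.

Property (a) defines a junction tree. Its edges need not be communication links.

*Notation.* Vectors and matrices on different index sets are padded with zeros when added or compared. Put $H=\sum_iH_i$. We write $|v|_A^2=v^\top Av$, with $v$ restricted to the index set of $A$. For $Z\succ0$, its *marginal* on $T$ is the Schur complement
$$Z^{[T]}=\big((Z^{-1})_{TT}\big)^{-1},\qquad |v|_{Z^{[T]}}=\min\{|u|_Z:\ u_T=v\}.$$
The marginal is monotone and homogeneous in $Z$, and $Z^{[T]}\preceq Z$.

## III. The Partition-based Newton-Raphson Consensus Algorithm

Agent $i$ keeps the following variables:

- a quadratic *model* $m_i\le f_i$ with Hessian $H_i$;
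- a *core* $(y_i,Z_i)$ on $S_i$, whose ratio $x_i=Z_i^{-1}y_i$ is its estimate;
- for each of its groups, a *pool* $s_{i\alpha}=(y_{i\alpha},Z_{i\alpha},w_{i\alpha})$, made of a vector and a matrix on $T_\alpha$ and a scalar mass;
- for each of its groups, a running sum $b_{i\alpha}$ of what it has sent, and the last running sum $r^{(j)}_{i\alpha}$ received from each in-neighbor $j$.

**Algorithm 1.** When agent $i$ wakes up:

1. *Model step.* Let $e=f_i(x_i)-m_i(x_i)$ and $d=\nabla f_i(x_i)-\nabla m_i(x_i)$. Let $\varepsilon=\min\{1,\,e/|d|^2_{Z_i^{-1}}\}$, or $\varepsilon=1$ if $d=0$. Set
$$m_i(\cdot)\leftarrow m_i(\cdot)+\varepsilon\big(e+d^\top(\cdot-x_i)\big),\qquad y_i\leftarrow y_i-\varepsilon d .$$
2. *Balance.* For each of its groups in turn, let $Z=Z_i+Z_{i\alpha}$ and $v=Z^{-1}(y_i+y_{i\alpha})$. Set, in this order,
$$Z_{i\alpha}\leftarrow\frac{w_{i\alpha}}{1+w_{i\alpha}}Z^{[T_\alpha]},\quad Z_i\leftarrow Z-Z_{i\alpha},\quad y_{i\alpha}\leftarrow Z_{i\alpha}v_{T_\alpha},\quad y_i\leftarrow Z_iv .$$
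3. *Broadcast.* For each of its groups, divide $s_{i\alpha}$ by one plus the out-degree of $i$ in that group. Set $b_{i\alpha}\leftarrow b_{i\alpha}+s_{i\alpha}$ and broadcast $b_{i\alpha}$.
4. *Reception.* Each out-neighbor $j$ in group $\alpha$ that gets the packet sets $s_{j\alpha}\leftarrow s_{j\alpha}+b_{i\alpha}-r^{(i)}_{j\alpha}$ and $r^{(i)}_{j\alpha}\leftarrow b_{i\alpha}$.

Steps 3 and 4 are the robust consensus used in [1]. Step 1 averages $m_i$ with the *tangent model* at $x_i$, namely
$$f_i(x_i)+\nabla f_i(x_i)^\top(\cdot-x_i)+\tfrac12|\cdot-x_i|^2_{H_i},$$
so it preserves $m_i\le f_i$.

*Initialization.* Agent $i$ picks any $x_i^o$ and lets $m_i$ be the tangent model there. It sets $Z_i=H_i$, $y_i=H_ix_i^o-\nabla f_i(x_i^o)$, $s_{i\alpha}=(0,0,1)$, and all running sums to zero. It then performs step 2 once.

*Refreshing the Hessians.* To remove $\kappa$ from the asymptotic rate, the agents run two copies of Algorithm 1. The first is as above. The second uses surrogate costs and supplies the output.

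Fix a smooth $\varphi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$, and a small constant $\eta\le\frac12$ that depends only on $\varphi$. When agent $i$ starts its second copy, it lets $a$ be its current estimate in the first copy. It puts $A=\nabla^2f_i(a)$ and lets $p$ be the second-order Taylor polynomial of $f_i$ at $a$. It takes the largest $\rho\in\{1,\frac12,\frac14,\dots\}$ such that
$$(1-\eta)A\preceq\nabla^2f_i(x)\preceq(1+\eta)A\quad\text{whenever } |x-a|_A\le2\rho .$$
The second copy uses the matrix $A/2$ in place of $H_i$, and the cost
$$\tilde f_i=p+\varphi\big(|\cdot-a|_A^2/\rho^2\big)\,(f_i-p).$$
This requires each agent to be able to bound the variation of its own Hessian on a ball.

If the first estimate leaves $\{|x-a|_A\le\rho\}$, the agent increments a restart number and starts its second copy afresh. Packets carry this number. An agent that sees a larger number adopts it and restarts before processing the packet. The second copy ignores packets with a smaller number.

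## IV. Informal description of the behavior of the algorithm

This section also introduces the quantities used in the theorems.

### A. Intuitions behind the dynamics of the estimates

The difference $b_{i\alpha}-r^{(i)}_{j\alpha}$ is a *buffer* that holds whatever is still undelivered on a link. Call the cores, the pools and the nonempty buffers *pieces*. Piece $a$ represents a quadratic with curvature $Z_a$ and minimizer $x_a=Z_a^{-1}y_a$. Up to a constant, the pieces always add up to $\sum_im_i$. The duality gap is
$$V=\frac12\sum_a|x_a-x^*|^2_{Z_a}+\sum_i(f_i-m_i)(x^*_{S_i}). \tag{2}$$
Splitting a piece leaves $V$ unchanged, and merging two pieces that disagree lowers it. The step size $\varepsilon$ maximizes the decrease of $V$ in step 1. No separation of time scales is therefore needed. We write $V_0=F(x^*)-\sum_i\min m_i$ for the gap of the initial models.

### B. Intuitions behind the dynamics of the curvatures

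The balance step moves curvature between an agent and a group. Let $\mathcal D$ be the set of positive definite families $(Z_i,P_\alpha)$ of the form
$$Z_i=H_i-\sum_{\alpha:\,i\in V_\alpha}M_{i\alpha},\qquad |V_\alpha|\,P_\alpha=\sum_{i\in V_\alpha}M_{i\alpha}, \tag{3}$$
with $M_{i\alpha}$ symmetric on $T_\alpha$. The algorithm steers the curvatures to the analytic center [18] of $\mathcal D$. This *center* $(\bar Z_i,\bar P_\alpha)$ maximizes $\sum_i\log\det Z_i+\sum_\alpha|V_\alpha|\log\det P_\alpha$. It is characterized in $\mathcal D$ by
$$\bar Z_i^{[T_\alpha]}=\bar P_\alpha\qquad(i\in V_\alpha). \tag{4}$$
At the center, all members of a group measure their shared components in the same norm.

### C. Intuitions behind the rate

The gap falls according to local disagreements, but its size is a global quantity. For vectors $u_i\in\mathbb R^{S_i}$ put
$$\mathcal E(u)=\sum_\alpha\sum_{\{i,j\}\subseteq V_\alpha}|u_i-u_j|^2_{\bar P_\alpha}.$$
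Define $\chi=\chi(H_1,\dots,H_N)$ as the least constant such that
$$\min_{\xi\in\mathbb R^n}\sum_i|u_i-\xi|^2_{\bar Z_i}\le\chi\,\mathcal E(u)\quad\text{for all }u. \tag{5}$$
On a tree, disagreements can be repaired one after another at little cost. Around a loop, the last repair may have to violate a stiff coupling.

## V. Theoretical analysis of the partition-based algorithm

Time $t$ counts wake-ups in the whole network. The timing assumptions are those of [1].

**Assumption V.1.** Each agent wakes up at least once in every $\tau$ consecutive events.

**Assumption V.2.** No link loses $L$ consecutive packets.

The agents need not know $\tau$ or $L$. From now on, $c$ and $C$ denote positive constants that depend **only on the architecture, $\tau$ and $L$**. Their values may change from line to line.

**Theorem V.3 (global convergence).** Assume V.1, V.2 and (1). For any initial points, $V$ is nonincreasing under Algorithm 1. There is a finite $t_0$ such that, for $t\ge t_0$,
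$$V(t)\le V_0\exp\Big(-\frac{c\,(t-t_0)}{\kappa\chi}\Big),\qquad\sum_i|x_i(t)-x^*|^2_{H_i}\le C\,V(t).$$
In general $t_0$ depends on the $H_i$ and on the communication sequence. If the architecture is decomposable, then $t_0\le C$.

**Theorem V.4 (refreshed Hessians).** Assume V.1 and V.2; condition (1) is not needed. Let $\chi^*$ be the value of $\chi$ at the Hessians $\nabla^2f_i(x^*_{S_i})$. For any initial points there are finitely many restarts, and the outputs satisfy
$$\limsup_{t\to\infty}\|x_i(t)-x^*_{S_i}\|^{1/t}\le\exp(-c/\chi^*).$$

We next define the class for the lower bound. Let the costs be quadratic. In an **exchange algorithm**, agent $i$ holds a quadratic polynomial $Q_i$ of $x_{S_i}$, initially $f_i$. A *transfer* takes two members of a group $\alpha$ and a polynomial of degree at most two in $x_{T_\alpha}$. It subtracts the polynomial from one member and adds it to the other. Transfers may be chosen with full knowledge of all the costs. The *gap* is $F(x^*)-\sum_i\inf Q_i$.

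Dual decomposition operates by transfers, and so does the algorithm of [1] on quadratic costs. So does Algorithm 1, if each agent is assigned its core, its pools and its incoming buffers. Its gap is then at most $V$, and each event contains at most $C$ transfers.

Put $\nu=\sum_i|S_i|+\sum_\alpha|V_\alpha||T_\alpha|$.

**Theorem V.5 (lower bound for every Hessian).** Fix any architecture and any $H_i\succ0$. There are strictly convex quadratic local costs, with the same total Hessian $H$, the same $\chi$ and a positive initial gap, for which the following hold.

1. Let $G\ge1$, and consider an exchange algorithm whose gap after each transfer is at most $G$ times the initial gap. To divide the initial gap by $4\nu$, it needs at least $\frac14\sqrt{\chi/(\nu G)}$ transfers.
2. Under V.1 and V.2, Algorithm 1 does so within $C\chi$ events, with $G=1$.

**Theorem V.6 (size of $\chi$).**

1. If the architecture is decomposable, then $\chi\le N^2$ for all $H_i\succ0$.
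2. Suppose it becomes decomposable when a nonempty set $X$ of components is deleted from all the $S_i$ and $T_\alpha$. Then
$$\chi\le C\Big(1+\max_{k\in X}\;H_{kk}\min_{i:\,k\in S_i}(H_i^{-1})_{kk}\Big).$$
In particular, $\chi$ is always at most $C$ times the condition number.
3. If it is not decomposable, then for every $K\ge1$ there are $H_i$ with condition number at most $CK$ and $\chi\ge cK$.

**Corollary V.7 (dichotomy).** The following are equivalent.

- The architecture is decomposable.
- There are $G\ge1$, $\theta\in(0,1)$ and an exchange algorithm whose gap after $s$ transfers is at most $G\theta^s$ times the initial gap, for all $s$ and all strictly convex quadratic local costs.

In the decomposable case Algorithm 1 is such an algorithm, and the rate in Theorem V.4 is bounded away from one uniformly over all the costs of Section II.

**Remark V.8.** Add a convex quadratic to $f_i$ and its Hessian to $H_i$. This does not increase $\kappa$. On a decomposable architecture, local equality constraints can thus be penalized with arbitrarily large weights without worsening the guaranteed rate.

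**Remark V.9.** Theorem V.5 concerns exchange algorithms whose gap stays bounded between single transfers. This is a natural requirement when any packet may be lost, but it is a restriction. It does not cover ADMM, or conjugate gradients with exact network-wide inner products. Also, the constants $c$ and $C$ are not optimized. They can be exponential in the size of the network and in $\tau L$.

## VI. Examples

### A. Nested clusters on a directed graph

Let the agents form a hierarchy of strongly connected clusters, each with its own block of variables. An agent stores a private block and the blocks of all the clusters that contain it. Each cluster is a group, and its messages concern its block and those of its ancestors.

Joining the agents by trees, from the smallest clusters upward, gives (a) and (b). The rate bound in Theorem V.4 is therefore independent of the costs. The network need not contain a single bidirectional link.

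### B. A path and a ring

Let $S_i=\{i,i+1\}$, with one group for each pair of consecutive agents. On a path, $\chi\le N^2$.

Closing the path into a ring of $N\ge3$ agents destroys decomposability, and $\chi$ can then grow like the condition number. Deleting any one component restores decomposability. By Theorem V.6(2), the ring has bounded $\chi$ if it is well conditioned at a single component, however stiff it is elsewhere.

## VII. Conclusions

Newton-Raphson Consensus can be made partition-based while keeping its tolerance of directed, asynchronous and lossy communications. The resulting method converges globally and chooses its own step size. Among exchange algorithms, a bound free of the conditioning is possible exactly on decomposable architectures.

Three questions remain open. Can an asynchronous method without tuning reach $\sqrt\chi$? How large is $t_0$ on architectures with loops? Can the constants be made independent of $N$ when all local structures have bounded size?

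## Appendix

### A. The center

The set $\mathcal D$ is nonempty, as one sees by taking $M_{i\alpha}=\delta I$ with $\delta$ small. It is bounded because $\sum_iZ_i+\sum_\alpha|V_\alpha|P_\alpha=H$. Hence the strictly concave log-determinant objective has a unique maximizer. Differentiating in $M_{i\alpha}$ gives the necessary and sufficient condition $(\bar Z_i^{-1})_{T_\alpha T_\alpha}=\bar P_\alpha^{-1}$, which is (4).

By (4), the left side of the following identity does not depend on the $M_{i\alpha}$. Evaluating it at the center gives, for every family of the form (3), definite or not,
$$\sum_i\operatorname{tr}(\bar Z_i^{-1}Z_i)+\sum_\alpha|V_\alpha|\operatorname{tr}(\bar P_\alpha^{-1}P_\alpha)=\nu. \tag{6}$$
If all the matrices are positive semidefinite, it follows that
$$Z_i\preceq\nu\bar Z_i,\qquad |V_\alpha|P_\alpha\preceq\nu\bar P_\alpha. \tag{7}$$
The choice $M_{i\alpha}=0$ gives $H_i\preceq\nu\bar Z_i$.

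By the linking assumption, $\mathcal E(u)=0$ only if the $u_i$ are restrictions of one vector. So $\chi<\infty$. By (4), $\mathcal E(u)\le C\sum_i|u_i-\xi|^2_{\bar Z_i}$ for every $\xi$. So $\chi\ge c$.

### B. The curvatures

Write $\bar Z_a=\bar Z_i$ for the core of agent $i$, and give cores mass $w_a=1$. Write $\bar Z_a=\bar P_\alpha$ for a pool or buffer of group $\alpha$. The pools and buffers of $\alpha$ have total mass $|V_\alpha|$. The state always satisfies (3), with $|V_\alpha|P_\alpha$ equal to their total curvature. Let $T_0=(N+2)\tau L$.

**Lemma 1.** Every piece has mass in $[c,N]$ and positive definite curvature. Let $i,j\in V_\alpha$, and let $a$ be a pool or buffer of $\alpha$. Then $Z_j(t+T_0)$ dominates each of
$$cZ_j(t),\qquad cZ_a(t),\qquad cZ_i(t)^{[T_\alpha]}.$$

*Proof.* Every link delivers at least once in any $\tau L$ consecutive events, and a delivery empties its buffer. A broadcast leaves at least $1/N$ of the pool in place and puts at least $1/N$ on each outgoing link. So within $N\tau L$ events, a fixed fraction of the mass of any piece of a group reaches every pool of that group. Pool masses start at $1$ and the total mass is constant. Hence they are always at least $c$, and so are the masses of nonempty buffers.

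Since $(Z_i+Z_{i\alpha})^{[T_\alpha]}=Z_i^{[T_\alpha]}+Z_{i\alpha}$, a balance produces
$$Z_i^+\succeq\frac{Z_i+Z_{i\alpha}}{1+N},\qquad Z_{i\alpha}^+\succeq c\,\big(Z_i^{[T_\alpha]}+Z_{i\alpha}\big).$$
So all pieces are positive definite after initialization, and a core or pool shrinks by at most a fixed factor per event.

Within $\tau$ events, agent $i$ puts a fixed fraction of its marginal into its pool. Within $N\tau L$ more, a fixed fraction of any pool or buffer reaches the pool of $j$. Within $\tau$ more, a fixed fraction of that enters the core of $j$. ∎

**Lemma 2.** There is a finite $t_1$ after which every piece satisfies $c\bar Z_a\preceq Z_a\preceq\nu\bar Z_a$, also between the steps of an event. One can take $t_1\le C$ if the architecture is decomposable, or if $H_i\succeq\bar Z_i$ for all $i$.

*Proof.* The upper bound is (7). It suffices to prove the lower bound for cores. Indeed, every pool was balanced within the last $\tau$ events, and every nonempty buffer contains its sender's latest share.

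*The potential.* Let $\Psi=\sum_aw_a\log\det(Z_a/w_a)$. Proportional splitting leaves $\Psi$ unchanged. By concavity, merging two pieces of a group does not decrease it. For a matrix $M$ on $T_\alpha$, the Schur determinant formula gives
$$\log\det(Z-M)=\log\det\big(Z^{[T_\alpha]}-M\big)+\text{a term independent of }M.$$
So a balance acts on $\Psi$ like merging $Z_i^{[T_\alpha]}$, of mass $1$, with $Z_{i\alpha}$, of mass $w_{i\alpha}$, and then splitting proportionally. Thus $\Psi$ is nondecreasing.

Let $\bar\Psi$ be its value at the center. By (6),
$$\bar\Psi-\Psi=\sum_aw_a\sum_\sigma(\sigma-1-\log\sigma), \tag{8}$$
where $\sigma$ runs over the eigenvalues of $\bar Z_a^{-1}Z_a/w_a$. Every term is nonnegative.

*Case $H_i\succeq\bar Z_i$.* After initialization $Z_a\succeq c\bar Z_a$, so $\bar\Psi-\Psi\le C$ at all times. By (8), every core has $\sigma\ge e^{-1-C}$.

*General case.* By (8) and Lemma 1, the normalized matrices $Z_a/w_a$ stay in a compact set of positive definite matrices. The increments of $\Psi$ tend to zero. By strict concavity, the two normalized matrices combined in a merge or a balance differ by $o(1)$. Hence each normalized matrix, and each core, changes by $o(1)$ per event.

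In any $T_0$ events every link delivers and every pool is balanced. So the normalized matrices of group $\alpha$ and the marginals $Z_i^{[T_\alpha]}$, $i\in V_\alpha$, all differ by $o(1)$. Every limit point of $(Z_i,P_\alpha)$ therefore lies in $\mathcal D$ and satisfies (4). Thus $Z_i(t)\to\bar Z_i$.

*Decomposable case.* Fix $t$ and put $B_j=Z_j(t+T_0)$. The curvatures at time $t$ sum to $H$, so Lemma 1 gives $\sum_jB_j\succeq cH$. Root the junction tree at any agent $i$. Define, from the leaves upward,
$$A_j=B_j+\sum_{l\text{ child of }j}A_l^{[S_j\cap S_l]},$$
omitting empty intersections. By (a), this recursion minimizes out the components outside $S_i$. Hence
$$A_i=\Big(\sum_jB_j\Big)^{[S_i]}\succeq cH^{[S_i]}\succeq c\bar Z_i,$$
where the last step uses $\bar Z_i\preceq H$.

Now use (b) and average the inequalities of Lemma 1. Induction on $h\le N$ gives $Z_j(t+(h+1)T_0)\succeq cA_j$ for every $j$ of height at most $h$. So $Z_i(t+(N+1)T_0)\succeq c\bar Z_i$ for all $t$ and $i$. ∎

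### C. Proof of Theorem V.3

Let $V[\xi]$ be (2) with $\xi$ in place of $x^*$. The algorithm preserves $\sum_aZ_a=H$ and $\sum_ay_a=-\sum_i\nabla m_i(0)$. So $V[\xi]-F(\xi)$ does not depend on $\xi$, and $V\le V[\xi]$ for every $\xi$.

*Effect of each operation.* Splitting a piece into parts with the same minimizer leaves $V$ unchanged. Merging pieces $a$ and $b$ into one with minimizer $v$ lowers $V$ by
$$\tfrac12|v-x_a|^2_{Z_a}+\tfrac12|v-x_b|^2_{Z_b}. \tag{9}$$
Steps 2 to 4 consist of such merges and splits. In the model step $x_i^+=x_i-\varepsilon Z_i^{-1}d$ and $\varepsilon|d|^2_{Z_i^{-1}}\le e$. Direct expansion shows that $V$ falls by
$$\varepsilon e-\tfrac12\varepsilon^2|d|^2_{Z_i^{-1}}\ \ge\ \tfrac12\varepsilon e\ \ge\ \tfrac12|x_i^+-x_i|^2_{Z_i}. \tag{10}$$
Thus $V$ is nonincreasing and at most $V_0$.

*Local disagreements.* Fix $t\ge t_1$ and let $D=V(t)-V(t+T_0)$. Measure distances in the norms of the center. By (4), restricting a vector from $S_i$ to $T_\alpha$ does not increase its norm.

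The window contains at most $C$ operations. By (9), (10) and Lemma 2, each moves every minimizer involved by at most $C\sqrt D$. During the window:

- each pool is merged with its core;
- each buffer is merged into its receiving pool;
- on each link, a share of the sender's pool reaches the receiver's pool.

By strong connectivity, at time $t$ the minimizers of all pieces of group $\alpha$ and of its members' cores are within $C\sqrt D$ of one another in the norm of $\bar P_\alpha$. In particular $\mathcal E(x_1(t),\dots,x_N(t))\le CD$. By (5) and $\chi\ge c$, there is a $\xi$ with
$$\sum_a|x_a(t)-\xi|^2_{\bar Z_a}\le C\chi D. \tag{11}$$

*Model errors.* At time $t$ the function $e_i=f_i-m_i$ is nonnegative, and its Hessian is at most $\kappa H_i\preceq\kappa\nu\bar Z_i$. Let $e$ and $d$ be its value and gradient at $x_i(t)$. Evaluating its quadratic upper bound at $x_i(t)-\bar Z_i^{-1}d/(\kappa\nu)$ gives
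$$|d|^2_{\bar Z_i^{-1}}\le2\kappa\nu e.$$
A core and a model change only when their owner wakes up. So the first model step of agent $i$ in the window uses these $e$ and $d$. By Lemma 2 it has $\varepsilon\ge c/\kappa$, and then (10) gives $e\le C\kappa D$. The same upper bound and (11) give
$$e_i(\xi_{S_i})\le2e+\kappa\nu|\xi-x_i(t)|^2_{\bar Z_i}\le C\kappa\chi D.$$

Together with (11) and $Z_a\preceq\nu\bar Z_a$, this yields $V(t)\le V[\xi]\le C\kappa\chi D$. That is,
$$V(t+T_0)\le\Big(1-\frac1{C\kappa\chi}\Big)V(t).$$
The first claim follows with $t_0=t_1+T_0$. The second follows from $H_i\preceq\nu\bar Z_i\preceq CZ_i(t)$. ∎

### D. Proof of Theorem V.4

*The first copy converges.* Lemmas 1 and 2, the monotonicity of $V$, and (11) do not use (1). By (8) the cores are uniformly positive definite, so the estimates are bounded. Each model is a convex combination of tangent models at bounded points, so the vectors $d$ are bounded. By (11), so are the points $\xi$.

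Section C therefore uses (1) only on a bounded set that does not depend on $\kappa\ge1$. On that set, (1) holds for some finite $\kappa$ by continuity. Hence the first estimates tend to $x^*_{S_i}$.

*Restarts stop.* By continuity of $\nabla^2f_i$, there is a neighborhood $U_i$ of $x^*_{S_i}$ that lies in the ball $\{|x-a|_A\le\rho\}$ for every anchor $a\in U_i$. From some time on, each first estimate stays in its $U_i$. After that time each agent initiates at most one restart.

The final restart number reaches everybody within $N\tau L$ events. Regard agents that have not yet adopted it as asleep. The final second copy is then a run of Algorithm 1 that satisfies V.1 and V.2, with $\tau$ replaced by $\tau+N\tau L$.

*The final surrogates.* Use coordinates in which $A=I$. On the ball of radius $2\rho$ about $a$, the value, gradient and Hessian of $f_i-p$ have norms at most $2\eta\rho^2$, $2\eta\rho$ and $\eta$. The first two derivatives of the cutoff are $O(1/\rho)$ and $O(1/\rho^2)$, with constants that depend only on $\varphi$. So for small $\eta$,
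$$A/2\preceq\nabla^2\tilde f_i\preceq3A/2,$$
and (1) holds with $\kappa=3$.

No further restart occurs, so $x^*_{S_i}$ lies in the closed ball $\{|x-a|_A\le\rho\}$. There $\nabla\tilde f_i=\nabla f_i$. Hence $x^*$ minimizes $\sum_i\tilde f_i$. Moreover $A/2\preceq\nabla^2f_i(x^*_{S_i})\preceq3A/2$.

*Stability of $\chi$.* Suppose $\beta H_i\preceq H_i'$ for all $i$, with $\beta>0$. The family $(\beta\bar Z_i+H_i'-\beta H_i,\ \beta\bar P_\alpha)$ belongs to the set $\mathcal D$ of the $H_i'$. By (7),
$$\beta\bar Z_i\preceq\nu\bar Z_i',\qquad\beta\bar P_\alpha\preceq\nu\bar P_\alpha'.$$
Apply this in both directions to the matrices $A/2$ and $\nabla^2f_i(x^*_{S_i})$. The norms in (5) are then equivalent up to $C$, so the final copy has $\chi\le C\chi^*$. Theorem V.3 completes the proof. ∎

### E. Proof of Theorem V.5

Take a family $u$ that is extremal in (5). Subtract the minimizing $\xi$ and normalize, so that
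$$\sum_i\bar Z_iu_i=0,\qquad\sum_i|u_i|^2_{\bar Z_i}=1,\qquad\mathcal E(u)=1/\chi.$$
Define
$$\hat H_i=\bar Z_i+\sum_{\alpha:\,i\in V_\alpha}\bar P_\alpha,\qquad \hat f_i(x)=\tfrac12|x|^2_{\hat H_i}+(\bar Z_iu_i)^\top x .$$
The $\hat H_i$ have the form (3) with all $P_\alpha=0$. So they have the same sum, the same set $\mathcal D$, the same center and the same $\chi$ as the $H_i$. The minimizer is $x^*=0$. Since $\hat H_i\succeq\bar Z_i$, the initial gap lies in $(0,\frac12]$. Claim 2 follows from Section C, because Lemma 2 gives $t_1\le C$.

For claim 1, consider any state with finite gap. The Hessians of the $Q_i$ are positive semidefinite and have the form (3) with $P_\alpha=0$. By (7) they are at most $\nu\bar Z_i$. With $\lambda_i=\nabla Q_i(0)$ we get
$$\text{gap}=\sum_i\big(Q_i(0)-\inf Q_i\big)\ \ge\ \frac1{2\nu}\sum_i|\lambda_i|^2_{\bar Z_i^{-1}}. \tag{12}$$
So $|\lambda_i|_{\bar Z_i^{-1}}\le\sqrt{\nu G}$ throughout the run.

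A transfer from $i$ to $j$ in group $\alpha$ subtracts some $\phi\in\mathbb R^{T_\alpha}$ from $\lambda_i$ and adds it to $\lambda_j$. By (4),
$$|\phi|_{\bar P_\alpha^{-1}}=|\phi|_{\bar Z_i^{-1}}\le2\sqrt{\nu G}.$$
The transfer therefore changes $J=\sum_i\lambda_i^\top u_i$ by at most
$$|\phi|_{\bar P_\alpha^{-1}}\,|u_i-u_j|_{\bar P_\alpha}\le2\sqrt{\nu G/\chi}.$$
Initially $J=1$. Once the gap is at most $1/(8\nu)$, (12) and the Cauchy–Schwarz inequality give $J\le\frac12$. This takes at least $\frac14\sqrt{\chi/(\nu G)}$ transfers. ∎

### F. Proof of Theorem V.6

*Claim 1.* Given $u$, root the tree and let $v_i=u_i$ at the root. Let $j$ be a child of $i$. If they share nothing, put $v_j=u_j$. Otherwise take $\alpha$ as in (b), and let $v_j$ be the vector closest to $u_j$ in the norm of $\bar Z_j$ that agrees with $v_i$ on $T_\alpha$. By (4),
$$|v_j-u_j|_{\bar Z_j}=|v_i-u_j|_{\bar P_\alpha}\le|v_i-u_i|_{\bar Z_i}+|u_i-u_j|_{\bar P_\alpha}.$$
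Summing along the path to the root gives $|v_j-u_j|^2_{\bar Z_j}\le N\mathcal E(u)$. By (a), the $v_j$ are restrictions of one vector. So $\chi\le N^2$.

*Claim 2.* Apply the same construction along the tree of the reduced architecture. The resulting $v_j$ agree outside $X$. They satisfy $\sum_j|v_j-u_j|^2_{\bar Z_j}\le N^2\mathcal E(u)$, and hence $\mathcal E(v)\le C\mathcal E(u)$.

Let $k\in X$. By (4) and $\{k\}$-linking, $\sigma_k=(\bar Z_i^{-1})_{kk}$ is the same for all agents storing $k$. Since $H_i\preceq\nu\bar Z_i$, we have $\sigma_k\le\nu\min_i(H_i^{-1})_{kk}$. Inside a group with $k\in T_\alpha$,
$$(v_{i,k}-v_{j,k})^2\le\sigma_k|v_i-v_j|^2_{\bar P_\alpha}.$$
So any two copies of component $k$ differ by at most $C\sqrt{\sigma_k\mathcal E(u)}$. Since $(\bar Z_i)_{kk}\le H_{kk}$, replacing all copies by one of them costs at most $CH_{kk}\sigma_k\mathcal E(u)$ in squared norm. Doing this for each $k\in X$ proves the bound. The last statement is the case $X=\{1,\dots,n\}$.

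*Claim 3.* We first find a subspace $R\subseteq\mathbb R^n$, a set $\mathcal A$ of agents, and vectors $a_1,\dots,a_m\in R$ such that:

- (i) $\sum_la_l=0$ and $a_1\ne0$;
- (ii) $a_l$ is supported in $S_{i_l}$, where $i_1\in\mathcal A$ and $i_2,\dots,i_m\notin\mathcal A$;
- (iii) if group $\alpha$ has members both inside and outside $\mathcal A$, then no nonzero vector of $R$ is supported in $T_\alpha$.

Join two components by an edge if some agent stores both. By [16], a tree with property (a) exists if and only if this graph has no chordless cycle of length at least four and each of its cliques lies in some $S_i$. There are three cases. In each, $R$ consists of vectors supported in a set $W$.

*Case A: $W=\{1,\dots,m\}$ is a chordless cycle with $m\ge4$.* Let $R$ be the vectors with zero sum. Let $a_l$ equal $1$ at $l$, $-1$ at $l+1$ modulo $m$, and $0$ elsewhere. Let $\mathcal A$ be the agents storing $\{1,2\}$. No agent stores three elements of $W$, which gives (ii). A group as in (iii) concerns at most one element of $W$, which gives (iii).

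*Case B: $W=\{1,\dots,q\}$ is a minimal clique contained in no $S_i$.* Then $q\ge3$, and each $W\setminus\{l\}$ is stored by some agent. Let $R$ be the affine functions of $k\in W$. Put
$$a_1=(k-1)_k,\qquad a_2=-2(k-2)_k,\qquad a_3=(k-3)_k .$$
Let $\mathcal A$ be the agents storing $W\setminus\{1\}$. Nobody stores $W$, which gives (ii). A group as in (iii) misses at least two elements of $W$, while a nonzero affine function has at most one zero.

*Case C: a tree with property (a) exists.* Choose one with the fewest edges violating (b). Let $\{i,j\}$ be such an edge, and put $W=S_i\cap S_j$. By (a), agents on opposite sides of this edge share only components of $W$.

Suppose $i$ and $j$ were $W$-linked. Some step $\{i',j'\}$ of the chain would cross between the two sides, and then $S_{i'}\cap S_{j'}=W=T_\alpha$ for the group of that step. Replacing $\{i,j\}$ by $\{i',j'\}$ would preserve (a) and remove a violation, contrary to the choice of the tree.

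So $i$ and $j$ are not $W$-linked. Let $\mathcal A$ consist of $i$ and the agents $W$-linked to it. Let $R$ be spanned by the indicator vector $a_1=-a_2$ of $W$, with $i_1=i$ and $i_2=j$. A group as in (iii) has $T_\alpha\not\supseteq W$, so (i) to (iii) hold.

*The matrices.* Let $\Pi$ be the orthogonal projector onto $R^\perp$, and let $\Sigma=I+K\Pi$. Put
$$\bar Z_i=(\Sigma_{S_iS_i})^{-1},\qquad\bar P_\alpha=(\Sigma_{T_\alpha T_\alpha})^{-1},\qquad H_i=\bar Z_i+\sum_{\alpha:\,i\in V_\alpha}\bar P_\alpha .$$
This family satisfies (3) and (4), so it is the center. Also $I/(K+1)\preceq H_i\preceq CI$.

Let $u_i=(a_1)_{S_i}$ for $i\in\mathcal A$, and $u_i=0$ otherwise. Only the groups in (iii) contribute to $\mathcal E(u)$. For them $\Pi_{T_\alpha T_\alpha}\succ0$, so $\bar P_\alpha\preceq(C/K)I$. Hence $\mathcal E(u)\le C/K$.

On the other hand, $a_l^\top\Sigma a_l=\|a_l\|^2$ because $a_l\in R$. For every $\xi$, (i) and (ii) give
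$$\|a_1\|^2=\sum_la_l^\top(u_{i_l}-\xi)\le\sum_l\|a_l\|\,|u_{i_l}-\xi|_{\bar Z_{i_l}}.$$
So the left side of (5) is at least $c$, and $\chi\ge cK$. ∎

For these matrices $\hat H_i=H_i$. The costs in Theorem V.5 therefore also have condition number at most $CK$, and they require at least $c\sqrt{K/G}$ transfers.

### G. Proof of Corollary V.7

If the architecture is decomposable, run Algorithm 1 under any sequence that satisfies V.1 and V.2. Theorems V.3 and V.6(1) give the uniform bound, since $\kappa=1$ and each event contains at most $C$ transfers. Theorem V.6(1) also gives $\chi^*\le N^2$ in Theorem V.4.

Conversely, a uniform bound keeps the gap below $G$ times its initial value. It also divides the gap by $4\nu$ within a number of transfers that does not depend on the costs. By Theorem V.5, $\chi$ is bounded. By Theorem V.6(3), the architecture is decomposable. ∎
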